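# Size and Fluctuations of the Supremum of Random Dirichlet Polynomials with Small Prime Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the supremum over $t\in\mathbf R$ of $|\sum\varepsilon_nd(n)n^{-\sigma-it}|$, where the $\varepsilon_n$ are random signs and $n\le N$ is composed of the first $\tau$ primes, $\tau\to\infty$. We show that $S$ has Gumbel fluctuations when $0\le\sigma<1/2$, $\log\tau\le(\log N)^{1/2-\eta}$, and the weights are bounded with a mean square that is not too small. An example shows that the exponent $1/2$ cannot be raised for this class of weights. When $d\equiv1$, $0<\sigma<1/2$ and $\tau=o(\log N)$, we compute $\mathbf ES$ with relative error $o(1/(\tau\log\tau))$. The result disproves a lower bound stated by Weber in this range.

## 1. Introduction

Let $(\varepsilon_n)$ be independent Rademacher variables, $p_1<p_2<\dots$ the primes, and $P^+(n)$ the largest prime factor of $n$, with $P^+(1)=1$. Write $\mathcal F=\{n\le N:P^+(n)\le p_\tau\}$. For real weights $d(n)$ put
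$$S=\sup_{t\in\mathbf R}\Big|\sum_{n\in\mathcal F}\varepsilon_nd(n)n^{-\sigma-it}\Big|,\qquad V=\sum_{n\in\mathcal F}d(n)^2n^{-2\sigma}.$$

For $d\equiv1$, $0\le\sigma<1/2$ and $\tau=\pi(N)$, Halász and Queffélec showed that $\mathbf ES\asymp N^{1-\sigma}/\log N$ (see [Q]). Lifshits and Weber [LW] gave bounds for general $\tau$, which match when $\tau\ge N^{1/2}$. Weber [W] improved the upper bounds and extended them to a class of sub-multiplicative weights. For $d\equiv 1$, $0<\sigma<1/2$ and $\tau=o(\log N)$, Theorem 4 of [W] states that
$$c_\sigma\frac{\tau^{1-\sigma}}{(\log\tau)^{\sigma}}\le\frac{\mathbf ES}{\Pi_\sigma(\tau)^{1/2}}\le C_\sigma\frac{\tau^{3/2-2\sigma}}{(\log\tau)^{2\sigma}},\qquad \Pi_\sigma(\tau)=\prod_{j\le\tau}\frac1{1-p_j^{-2\sigma}}.\tag{1}$$

Our purpose is to find how precisely $S$ can be located. Let $\mathcal G$ have the Gumbel law $\mathbf P(\mathcal G\le x)=\exp(-e^{-x})$, whose mean is Euler's constant $\gamma$. Let $\alpha_0>0$ solve $\sum_{j\le\tau}\log p_j/(p_j^{\alpha_0}-1)=\log N$, and put $\alpha=\max(\alpha_0,2\sigma)$. We prove

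**Theorem 1.** *Fix $0\le\sigma<1/2$, $\eta>0$ and $\kappa\ge0$. Let $\tau\to\infty$ with $\log\tau\le(\log N)^{1/2-\eta}$. Assume that the weights, which may depend on $N$ and $\tau$, satisfy*
$$|d(n)|\le1,\qquad V\ge\min(\tau,\log N)^{-\kappa}\sum_{n\in\mathcal F}n^{-2\sigma}.\tag{2}$$
*Then $(S^2-(\mathbf ES)^2)/V$ converges in law to $\mathcal G-\gamma$, and*
$$(\mathbf ES)^2\sim\frac V2\sum_{j\le\tau}\log\frac{\tau p_j^{\alpha}}{(p_j^\alpha-1)^2}.$$

So $S$ fluctuates on the scale $V/\mathbf ES$, and no deterministic estimate of $S$ can have a smaller order of error.

*Examples.* Besides $d\equiv1$, condition (2) holds for two sub-multiplicative weights considered in [W]. One is the normalized truncated divisor function $M^{-1}\#\{k\le M:k\mid n\}$ with $M$ fixed. The other, for $\sigma>0$, is the indicator of $(n,K)=1$ with $K$ fixed.

In the setting of (1) the centering can be computed. Let $b>1$ be defined, for large $\tau$, by
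$$b-\log b=\log(2\pi\tau)-2+\frac1\tau\sum_{j\le\tau}\log\frac{p_j^{2\sigma}}{(p_j^{2\sigma}-1)^2},\qquad\text{and put}\quad A_\sigma(\tau)=\frac{\tau(b+1)^2}{2b}-\log2 .$$

**Theorem 2.** *Fix $0<\sigma<1/2$ and $\eta>0$. Let $d\equiv1$ and $\tau\to\infty$. Assume that $(1-2\sigma)\log N\ge(1+\eta)p_\tau^{1-2\sigma}$, which holds if $\tau=o(\log N)$. Then $S^2/\Pi_\sigma(\tau)-A_\sigma(\tau)$ converges in law to $\mathcal G$, and*
$$(\mathbf ES)^2=\Pi_\sigma(\tau)\big(A_\sigma(\tau)+\gamma+o(1)\big).$$
*If instead $(1-2\sigma)\log N\le(1-\eta)p_\tau^{1-2\sigma}$, then $\mathbf ES=o(\Pi_\sigma(\tau)^{1/2})$.*

By the prime number theorem, $A_\sigma(\tau)\sim(\frac12-\sigma)\tau\log\tau$. Hence the upper bound in (1) is too large by a power of $\tau$, and **the lower bound in (1) is false**. Its proof in [W] estimates a sum over $p_{\tau/2}$-smooth integers by $\Pi_\sigma(\tau)$, where only the much smaller $\Pi_\sigma(\tau/2)$ is justified.

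The last result shows that the range of Theorem 1 has the right exponent.

**Theorem 3.** *Fix $0\le\sigma<1/2$ and $0<\eta<1/2$. There is a sequence $(N,\tau)$ with $\log\tau=(\log N)^{1/2+\eta+o(1)}$, and there are weights $d(n)\in\{0,1\}$ satisfying (2) with $\kappa=3$, such that for every $K>0$,*
$$\sup_{x\in\mathbf R}\mathbf P(|S^2/V-x|\le K)\to0 .$$

We do not decide whether the same failure occurs for $d\equiv1$, and we do not treat $\sigma=1/2$.

We know of no earlier limit law for $S$. For trigonometric polynomials in one variable, the first-order constant is due to Halász [Ha]. Gumbel laws for Gaussian fields of fixed dimension are classical [Pi]. In growing dimension, the closest work we know is that of Subag and Zeitouni [SZ] on the spherical $p$-spin model. We follow them in counting high critical points by the Kac–Rice formula and Hermite polynomials. Their proof uses a second moment computation for critical points, and their Hessian is a shifted GOE matrix. Here Prékopa's theorem on log-concave functions and an inequality of Hargé replace those computations. Smoothing the maximum in order to compare Gaussian variables with signs is a device taken from Chatterjee [C].

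## 2. Intermediate results

We first work on a torus. Dudley's bound, Gaussian concentration, the Sudakov–Fernique comparison and the contraction principle are used freely. Constants may depend on the fixed parameters.

Let $\nu(v)=\prod_{j\le\tau}(1-x_j)x_j^{v_j}$, $v\in\mathbf N^\tau$, be a product of geometric laws, with means $m_j$ and variances $w_j=x_j/(1-x_j)^2$. Let $\mu\le D\nu$ be another probability. All these data vary with $\tau\to\infty$. We assume that for some $\lambda\to\infty$,
$$w_j\ge\frac{\lambda}{\max(j,\tau^{1-1/\sqrt\lambda})}\quad(j\le\tau),\qquad D\le\min(\tau,\lambda)^{O(1)}.\tag{3}$$
Put
$$H=\tfrac12\sum_j\log(\tau w_j),\qquad h=H/\tau .$$
Then $h\ge\frac12\log\lambda\to\infty$ and $\log D\ll h$.

For $t=(\phi,\theta)$ in $T=(\mathbf R/2\pi\mathbf Z)^{\tau+1}$, write $[v,t]=\phi+\langle v,\theta\rangle$ and $r(t)=\sum_v\mu(v)\cos[v,t]$. With independent standard normal variables $g_v,g'_v$, define
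$$X(t)=\sum_v\sqrt{2\mu(v)}\,g_v\cos[v,t],\qquad Z(t)=\sum_v\sqrt{\mu(v)}\,\big(g_v\cos[v,t]+g_v'\sin[v,t]\big).$$
Let $X^\varepsilon$ be $X$ with signs in place of the $g_v$. The field $Z$ is stationary with covariance $r(s-t)$. The field $X$ is even, with covariance $r(s-t)+r(s+t)$. The letter $Y$ stands for either $X$ or $Z$.

**Proposition 4.** *Under (3) there is $u_0\sim\sqrt{2H}$ such that $u_0(\max_TX^\varepsilon-u_0)$ converges in law to $\mathcal G$, and its expectation tends to $\gamma$.*

The proof is in Section 3 and rests on four lemmas. For $E\subset T$, let $|E|$ be its Haar probability and $kE$ the $k$-fold sumset. Let $\delta>0$ be a small absolute constant, chosen in Step 2 of Section 3. Put
$$R_q=\{|r|\ge q\},\qquad B=\{r\ge\tfrac12\},\qquad B'=\{r\ge\tfrac9{10}\},\qquad W=R_\delta+3B .$$
Since $\sqrt{1-r}$ is subadditive, $2B'\subset\{r\ge3/5\}\subset B$.

**Lemma 5.** *We have $|15R_\delta|\le e^{-H+o(H)}$. For large $\tau$ and $H^{-30}\le q\le\delta$, we have $|15R_q|\le q^2\exp(-Hq^{1/10})$.*

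*Proof.* Put $L=\log(3D/q)\ll\log H$ and
$$\varphi(t)=|\mathbf E_\nu e^{i[v,t]}|=\prod_j\big(1+4w_j\sin^2(\theta_j/2)\big)^{-1/2}.$$
We use the Halász–Montgomery argument. If $t_1,\dots,t_n\in R_q$ and $\varphi(t_i-t_k)<q^2/(2D)$ for $i\ne k$, then for suitable signs
$$n^2q^2\le\mathbf E_\mu\Big|\sum_i\pm e^{i[v,t_i]}\Big|^2\le Dn+n^2q^2/2 .$$
So $n\le 2D/q^2$, and $R_q$ is covered by $e^{2L}$ translates of $\{\varphi\ge e^{-2L}\}$. Also $\varphi(s+t)\ge\varphi(s)^2\varphi(t)^2$. Hence $15R_q$ is covered by $e^{CL}$ translates of $\{\varphi\ge e^{-CL}\}$.

For $k\ge2$, Bernoulli's inequality shows that the mean of $\varphi^k$ is at most $\prod_j(1+2kw_j)^{-1/2}$. Therefore
$$|15R_q|\le e^{CkL}\prod_j(1+2kw_j)^{-1/2}.\tag{4}$$
The choice $k=2+\tau/L$ gives $|15R_q|\le\exp(-H+\frac\tau2\log L+o(H))$. This proves the first claim, where $L\ll h$. It also proves the second when $L\le e^h$.

Suppose $L>e^h$. Then $\lambda\le L^2$, $q\le e^{-L/2}$ and $L\ll\log\tau$. Take $k=2+Hq^{1/10}$ and $J=\tau\exp(-L\lambda^{-3/4})$. We have $J\ge\tau^{1-1/\sqrt\lambda}$ and $k\lambda/J\to0$. By (3),
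$$\sum_j\log(1+2kw_j)\ge k\lambda\sum_{J\le j\le\tau}\frac1j\ge\tfrac12kL\lambda^{1/4}.$$
So (4) is at most $e^{-kL}$, which suffices. ∎

Give $T$ the metric induced by the norm
$$\|t\|=\max\Big(|\phi+\langle m,\theta\rangle|,\ \max_j\sqrt{\tau w_j}\,|\theta_j|\Big).$$
A ball of radius $\rho\le1$ has measure $(\rho/\pi)^{\tau+1}e^{-H}$. Let $\operatorname{Lip}$ be the Lipschitz constant of $Y$, and let $\mathcal L$ be the event $\{\operatorname{Lip}\le h^3\sqrt H\}$.

**Lemma 6.** *We have $1-r(t)\ll h^2\|t\|^2$, $\ \mathbf E\operatorname{Lip}\ll h^2\sqrt H$, and $\mathbf P(\mathcal L^c)\le e^{-ch^4H}$.*

*Proof.* If $\|t\|\le c$, then $\log\mathbf E_\nu e^{\pm[v,t]}\ll1+\sum w_j\theta_j^2\ll1$, so $\mathbf E_\mu e^{|[v,t]|}\ll D$. By homogeneity, $\|[v,t]\|_{L^4(\mu)}\ll h\|t\|$. This gives the first bound.

The directional derivatives $\partial_sY(t)$, $\|s\|\le1$, thus have standard deviation $O(h)$ and $L^2$-increments $O(h^2(\|s-s'\|+\|t-t'\|))$. Their index set is covered by $e^H(C/\rho)^{2\tau+2}$ balls of radius $\rho\le 1$. Dudley's bound and concentration give the other two claims. ∎

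Call a ball of radius $h^{-4}$ a *cell*. Differences of points of a cell lie in $B'$. On $\mathcal L$, the field oscillates by $o(\sqrt H)$ on each cell. Comparing volumes, we find that $12R_\delta$ is covered by $e^{o(H)}$ cells and that $|B|=e^{-H+o(H)}$. Fix a cover of $T$ by $e^{H+o(H)}$ cells with $h^{-4}$-separated centres. Any cell meets at most $C^\tau$ of them.

From now on, $dt$ is the Haar measure giving mass one to $B$. For a parameter $H^{-2}\le\zeta\le10^{-2}$, put
$$\beta=\frac{\sqrt H}{\zeta^2},\qquad\Delta=2\zeta\sqrt H,\qquad I(E)=\int_Ee^{\beta Y(t)}dt,\qquad\Phi_t(u)=\frac{e^{\beta Y(t)}}{e^{\beta u}+2I(t+B)} .$$
Since $\beta\Delta=2H/\zeta$, we always have
$$I(\{Y\le u-\Delta\})\le e^{\beta u-H/\zeta}.\tag{5}$$
The ball $Q_t$ with centre $t$ and radius $\zeta h^{-3}$ lies in $t+B'$ and has mass at least $\zeta^{\tau+1}e^{-o(H)}$. So on $\mathcal L$,
$$Y(t)\ge u+\Delta\ \Longrightarrow\ Y\ge u\text{ on }Q_t\ \text{ and }\ I(Q_t)\ge e^{\beta u+H}.\tag{6}$$

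**Lemma 7.** *Let $F$ be a product of at most two functionals of the form $e^{\beta y(t)}/(c+\int e^{\beta y}d\omega)$, with $c>0$ and $\omega$ a finite positive measure. If the covariances of two continuous centered Gaussian fields on a compact space differ by at most $q$, then the two expectations of $F$ differ by a factor $e^{O(\beta^2q)}$.*

*Proof.* By approximation we may take $\omega$ finitely supported. Then $\sum_{i,k}|\partial_i\partial_kF|\le20\beta^2F$. Along the usual Gaussian interpolation between the fields, the derivative of $\log\mathbf EF$ is therefore at most $10\beta^2q$ in absolute value. ∎

Put $a=0.99\sqrt{2H}$ and call $t$ *high* if $Y(t)\ge a$. A high point $t$ is *good* if $2t\notin3W$ and all high points of $t+W$ lie in $t+B'$. Other high points are *bad*. The *cluster* of a good point $t$ is the set of high points of $t+B'$. Its *height* is the maximum of $Y$ on it.

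Because $B+B'\subset W$ and $2B'\subset B$, a cluster $C$ is exactly the set of high points of $s+B$, for every $s\in C$. In particular, distinct clusters are disjoint. Let $\mathcal N_Y(u)$ count the clusters of height at least $u$; it is at most the number of cells in our cover. Let $\mathcal B$ count the cells of the cover that contain a bad point.

**Lemma 8.** *We have $\mathbf E\mathcal B\le e^{-H/40}$. Let $u\ge a+\Delta$. On $\mathcal L$, each cluster $C$ of height at least $u+\Delta$ satisfies $\int_C\Phi_t(u)\,dt\ge\frac12-o(1)$. Always,*
$$\int_T\Phi_t(u)\,dt\le\tfrac12\mathcal N_Y(u-\Delta)+\mathcal B+e^{-H}.\tag{7}$$

*Proof.* The event $\mathcal L^c$ contributes negligibly to $\mathbf E\mathcal B$. The set $\{t:2t\in3W\}$ meets $e^{o(H)}$ cells of the cover. As $\operatorname{Var}Y\le2$, each contains a high point with probability at most $e^{-a^2/4+o(H)}$.

Suppose next that $2t\notin3W$ and $s-t\in W\setminus B'$. Then $2t$, $2s$ and $s+t$ lie outside $W$, so $\operatorname{Var}(Y(s)+Y(t))\le3.8+4\delta$. Such pairs are covered by $e^{H+o(H)}$ pairs of cells. A given pair of cells contains such a pair of high points with probability at most
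$$\exp\big(-2a^2/(3.8+4\delta)+o(H)\big)\le e^{-1.03H}.$$
This proves the first claim.

For $t\in C$ we have $I(C)\le I(t+B)\le I(C)+e^{\beta a}$. With (6), this gives the second claim. Finally, each cluster and each cell contributes at most $1/2$ to the integral, and (5) handles the points where $Y\le u-\Delta$. ∎

## 3. Proof of Theorem 1

We prove Proposition 4 in five steps and then verify (3). For the field $Z$, put
$$\Lambda_\zeta(u)=\mathbf E\int_T\Phi_t(u)\,dt=|B|^{-1}\,\mathbf E\,\Phi_0(u).$$
Let $\Lambda,\beta_0,\Delta_0$ correspond to $\zeta=H^{-2}$. Thus $\beta_0=H^{9/2}$ and $\Delta_0=2H^{-3/2}$.

**Step 1: the shape of $\Lambda$.** We claim that for fixed $x>0$ and $u=x\sqrt H$,
$$\log\Lambda(u)=H-u^2/2+o(H).\tag{8}$$
For the upper bound, use (5) and count the cells on which $Z$ exceeds $u-\Delta_0$.

For the lower bound, stationarity gives
$$|B|\Lambda(u)=\mathbf E\int_B\Phi_t(u)\,dt\ge\mathbf E\frac{I(B)}{e^{\beta_0u}+2I(2B)} .$$
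By (5) and (6), the last ratio is at least $1/5$ if $\mathcal L$ holds, $Z(0)\ge u+1$, and $Z\le u-1$ on $2B\setminus B$. Outside $B$ we have $\operatorname{Var}(Z(0)+Z(s))\le3$. So the second condition holds while the third fails with probability at most $e^{-2u^2/3+o(H)}$. This is negligible beside $\mathbf P(Z(0)\ge u+1)$, and (8) follows.

Prékopa's theorem [Pr] says that marginals of log-concave functions are log-concave. Now $\log\Phi_0(u)$ is jointly concave in $u$ and the Gaussian coefficients. Applying the theorem to partial sums and passing to the limit, we see that $\log\Lambda$ is concave. Concave functions converging to a smooth limit have converging derivatives. So (8) yields
$$(\log\Lambda)'(u)=-(1+o(1))\,u,\tag{9}$$
uniformly for $u/\sqrt H$ in compact subsets of $(0,\infty)$.

Define $u_0$ by $\Lambda(u_0)=1$. Then $u_0\sim\sqrt{2H}$, and $\Lambda(u_0+x/u_0)\to e^{-x}$ uniformly for $x$ bounded below. By concavity, $\Lambda(u_0+x/u_0)\le e^{-x/2}$ for all $x\ge0$.

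**Step 2: high clusters of $X$ are almost uncorrelated.** Put $\ell(t)=\max_{s\in2B}|r(t+s)|$. The *level* of a cluster $C$ of $X$ is $\max_{t\in C}\ell(2t)$. The level of a pair of clusters with $C'\ne\pm C$ is the maximum of $\ell$ at the points $2t,2t',t\pm t'$, for $t\in C$ and $t'\in C'$.

All levels are less than $\delta$. Indeed, let $C,C'$ be the clusters of good points $p,p'$. Then $\ell(2t)\ge\delta$ would give $2p\in W$. Likewise $\ell(t\pm t')\ge\delta$ would give $\mp p'\in p+W$, hence $C'=\mp C$.

Fix $K>0$ and let $u=u_0-K/u_0$. Put $q_0=H^{-10}$. For $q=2^iq_0\le2\delta$ with $i\ge1$, take $\zeta=q^{1/5}$, so that $\beta^2q=H\zeta$. Lemma 8 for $Z$, used at $\zeta$ and then at $H^{-2}$, and (9) give
$$\Lambda_\zeta(u-\Delta)\le\tfrac12\mathbf E\mathcal N_Z(u-2\Delta)+o(1)\le2\Lambda(u-3\Delta)+o(1)\ll_Ke^{CH\zeta}.$$

Let $E$ be the set of $(t,t')$ such that $\ell\le q$ at the four points $2t,2t',t\pm t'$, and at least one of these points lies in $5R_{q/2}$. Its Haar probability is at most $4|5R_{q/2}|$. If $(C,C')$ has level in $(q/2,q]$, then $C\times C'\subset E$. By Lemma 8, on $\mathcal L$ the number of such pairs with both heights at least $u$ is at most
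$$5\iint_E\Phi_t(u-\Delta)\,\Phi_{t'}(u-\Delta)\,dt\,dt' .$$
For $(t,t')\in E$, the covariances of $X$ on $t+B$ and $t'+B$ are within $2q$ of those of two independent copies of $Z$ on $B$. By Lemmas 5 and 7, the expected number of these pairs is
$$\ll_Kq^2\exp\big(CHq^{1/5}-H(q/2)^{1/10}\big)+e^{-H},$$
with $C$ absolute. The same argument applies to single clusters. Choose $\delta$ so small that the negative term is at least twice the positive one, and sum over $q$. We obtain:

(∗) *The expected number of clusters and pairs with heights at least $u$ and level above $q_0$ is $O_K(H^{-10})$.*

For levels at most $q_0$, the same argument applies with $\zeta=H^{-2}$ and no restriction of volume. Together with (∗), it gives
$$\mathbf E\mathcal N_X(u)^2\ll_K1,\qquad\mathbf E\mathcal N_X(u')\ll\Lambda(u'-\Delta_0)+H^{-10}\quad(u'\ge u_0).\tag{10}$$

**Step 3: an equation for the limit law.** Take $Y=X$, $\beta=\beta_0$, $M=\max X$, and $u=u_0+x/u_0$ with $x$ fixed. Put
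$$W_0=\{\ell>q_0\},\qquad U=\{t:2t\notin W_0\},\qquad O_t=T\setminus\pm(t+W_0).$$
By Lemma 5, $|W_0+B|\to0$, and so $|U|\to1$. We compare
$$J=\int_T\frac{e^{\beta X(t)}\,dt}{e^{\beta u}+I(T)}\qquad\text{and}\qquad J'=\int_U\frac{e^{\beta X(t)}\,dt}{e^{\beta u}+2I(t+B)+I(O_t)} .$$
By (5) and (6), on $\mathcal L$ we have $J=\mathbf 1_{\{M>u\}}+o(1)$ unless $|M-u|\le\Delta_0$.

By (∗) and Lemma 8, with probability $1-o(1)$ there is no bad point, and all clusters and pairs of heights at least $u-\Delta_0$ have level at most $q_0$. On this event, suppose $X(t)\ge u-\Delta_0$. Then $t\in U$, and every other point where $X\ge u-\Delta_0$ lies in $t+B$, $-t-B$ or $O_t$. These three sets are disjoint and $X$ is even. So (5) gives $J'=J+o(1)$.

The complementary event contributes $o(1)$ to $\mathbf EJ$, because $J\le1$. It contributes $o(1)$ to $\mathbf EJ'$ by (7), (10) and the Cauchy–Schwarz inequality. Thus $\mathbf EJ'=\mathbf EJ+o(1)$.

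For $t\in U$, Lemma 7 lets us replace $X$ on $t+B$ by a copy of $Z$ on $B$, independent of $X$ on $O_t$. The cost is a factor $e^{O(\beta_0^2q_0)}=1+o(1)$. Hence
$$\mathbf EJ'=(1+o(1))\,|B|\int_U\mathbf E\Lambda(u_t)\,dt,\qquad\text{where }e^{\beta u_t}=e^{\beta u}+I(O_t).$$
Let $t^*$ maximize $X$. On $\mathcal L$, (5) and (6) give $u_t=\max(u,M)+O(\Delta_0)$ for all $t\notin\pm(t^*+W_0+B)$. Also $\Lambda(u_t)\le\Lambda(u)\ll1$. Writing $\mathcal M=u_0(M-u_0)$, we conclude that
$$\mathbf EJ=\mathbf Ee^{-\max(x,\mathcal M)}+o(1)=\int_x^\infty e^{-z}\,\mathbf P(\mathcal M\le z)\,dz+o(1).$$
So every subsequential limit $F$ of the distribution functions of $\mathcal M$ satisfies, at its continuity points,
$$1-F(x)=\int_x^\infty e^{-z}F(z)\,dz .$$
The only solution is $F(x)=\exp(-e^{-x})$.

**Step 4: the mean.** By (10) and Lemma 8, $\mathbf P(\mathcal M>x)\ll e^{-x/2}+H^{-10}$ for $x\ge0$. We use this for $x\le H^2$, and Gaussian concentration beyond. Since $M$ is convex in the coefficients, its distribution function is log-concave. Convergence at $x=-1$ and $x=0$ then gives $\mathbf P(\mathcal M\le x)\ll e^{x}$ for $x\le-1$. So $\mathcal M$ is uniformly integrable, and $\mathbf E\mathcal M\to\gamma$.

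**Step 5: return to signs.** Put $\widetilde M=\beta_0^{-1}\log I(T)$. Using a ball of radius $H^{-5}$ about $t^*$ and Lemma 6, we get $\mathbf E|\widetilde M-M|\ll H^{-2}$. The same holds for $X^\varepsilon$, whose expected Lipschitz constant is at most $\sqrt{\pi/2}$ times that of $X$.

Let $f$ have bounded derivatives of orders one to three; $f(x)=x$ is allowed. The third derivative of $f(u_0(\widetilde M-u_0))$ with respect to $g_v$ is $O(H^{10}\mu(v)^{3/2})$. Replacing the $g_v$ by signs one at a time therefore changes the expectation by $O(H^{10}\max_v\mu(v)^{1/2})$. Now $\sum_v\mu(v)^2$ is twice the mean of $r^2$, which is $O(H^{-60})$ by Lemma 5 with $q=H^{-30}$. So the change is $o(1)$, and Proposition 4 is proved. ∎

**Verification of (3).** Put $y=p_\tau$ and $x_j=p_j^{-\alpha}$. Identify $n$ with its vector of exponents, and let $\mu(n)=d(n)^2n^{-2\sigma}/V$ on $\mathcal F$. By Kronecker's theorem, $S$ has the law of $\sqrt{V/2}\,\max X^\varepsilon$. So Theorem 1 follows from Proposition 4 once (3) is checked.

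Define $N_1\le N$ by $\log N_1=\sum_{p\le y}\log p/(p^\alpha-1)$. Either $N_1=N$, or $\alpha=2\sigma$ and $\log N_1\gg y^{1-2\sigma}$. In both cases
$$\log y\ll(\log N_1)^{1/2-\eta},\qquad\alpha<1,\qquad\min(\tau,\log N)\le(\log N_1)^{O(1)},$$
and $n^{-2\sigma}\le N_1^{\alpha-2\sigma}n^{-\alpha}$ on $\mathcal F$.

Let $\Psi(x,y)$ count the $n\le x$ with $P^+(n)\le y$. Hildebrand and Tenenbaum [HT, Theorem 1] proved that, when $y$ and $\log N_1/\log y$ tend to infinity,
$$\Psi(N_1,y)\sim\frac{N_1^\alpha\prod_{p\le y}(1-p^{-\alpha})^{-1}}{\alpha\sqrt{2\pi\phi_2}},\qquad\phi_2=\sum_{j\le\tau}w_j\log^2p_j .$$
Termwise estimates give $\alpha^2\phi_2\le\tau$ and $\alpha^2\phi_2\le\alpha(1+\alpha\log y)\log N_1$. Also $\sum_{\mathcal F}n^{-2\sigma}\ge N_1^{-2\sigma}\Psi(N_1,y)$. With (2), this shows that $\mu\le D\nu$ for some $D\le\min(\tau,\log N_1)^{O(1)}$.

Take $\lambda=(\log N_1)^\eta$. Since $(x^\alpha-1)/(x-1)$ decreases, Chebyshev's and Mertens' estimates give
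$$y^{1-\alpha}\ll\log N_1\ll\frac{y\log y}{y^\alpha-1}.$$
Moreover $w_j\ge(y/p_j)^\alpha/(y^\alpha-1)$. For $j\ge\tau^{1-1/\sqrt\lambda}$ we have $p_j/y\gg y^{-1/\sqrt\lambda}$, so
$$jw_j\gg\frac{\log N_1}{\log^2y}\Big(\frac{p_j}y\Big)^{1-\alpha}\gg(\log N_1)^{2\eta-1/\sqrt\lambda}\gg\lambda^2 .$$
As $w_j$ decreases with $j$, (3) follows. ∎

## 4. Proof of Theorem 2

**Proposition 9.** *Suppose $\mu=\nu$ and $3\tau^{-1}\log^2\tau\le w_j\ll1$, so that (3) holds with $\lambda=\log^2\tau$. Let $b>1$ solve $b-\log b=2h+\log2\pi-2$. Then*
$$\frac{u_0^2}2=\frac{\tau(b+1)^2}{2b}-\log2+o(1).$$

*Proof.* **Peaks.** Call $p$ a *peak* if $Z(p)=\max_{p+B}Z$. A continuous Gaussian field with nondegenerate increments almost surely has a unique maximizer on a given compact set [KP, Lemma 2.6]. Apply this to the unions of two balls from a countable base. It follows that no two peaks differ by an element of $2B'$. So each cluster contains exactly one peak, and each cell at most one.

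Let $\mathcal K(u)$ be the expected number of peaks of height at least $u$. By Lemma 8, for $u\sim\sqrt{2H}$,
$$(1-o(1))\,\mathcal K(u+\Delta_0)-o(1)\le2\Lambda(u)\le\mathcal K(u-\Delta_0)+o(1).\tag{11}$$

Use the coordinates $s_0=\phi+\langle m,\theta\rangle$ and $s_j=\sqrt{w_j}\,\theta_j$. Then $[v,t]=\langle\xi,s\rangle$, where $\xi_0=1$ and $\xi_j=(v_j-m_j)/\sqrt{w_j}$. The torus has volume $(2\pi)^{\tau+1}\prod\sqrt{w_j}$, and $(Z(0),\nabla Z(0))$ is a standard normal vector. Put
$$\Upsilon=Z-\mathbf E\big[Z\mid Z(0),\nabla Z(0)\big],\qquad G=\nabla^2\Upsilon(0)=\sum_v\sqrt{\nu(v)}\,g_v(\mathrm{Id}-\xi\xi^{\mathsf T}).$$
Given $Z(0)=x$ and $\nabla Z(0)=0$, the field equals $xr+\Upsilon$. The weighted Kac–Rice formula [AW, Theorem 6.4], extended to indicator weights by a monotone class argument, gives
$$\mathcal K(u)=(2\pi)^{\tau/2}\prod_j\sqrt{w_j}\int_u^\infty e^{-x^2/2}\,\mathbf E\Big[|\det(x\,\mathrm{Id}-G)|\,\mathbf 1_{\{xr+\Upsilon\le x\text{ on }B\}}\Big]dx.\tag{12}$$
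We have $\mathbf EG_{ij}G_{kl}=\mathbf E_\nu\xi_i\xi_j\xi_k\xi_l-\delta_{ij}\delta_{kl}$, and the first term is symmetric in its four indices. For such a Gaussian matrix, [AT, Corollary 11.6.3] states that
$$\mathbf E\det(x\,\mathrm{Id}-G)=\mathrm{He}_{\tau+1}(x),\qquad\text{where }\mathrm{He}_k(x)=\mathbf E(x+ig)^k$$
is the Hermite polynomial. We show that the expectation in (12) is asymptotic to this, uniformly for $x\ge\sqrt H$.

**The residual field.** Represent a point of $B$ with $|s_0|\le\pi$ and $|\theta_j|\le\pi$. Write $\bar s=(s_1,\dots,s_\tau)$. Then $r\le\varphi\le e^{-c|\bar s|^2}$ and $|e^{is_0}-1|\le\sqrt{2-2r}+|\bar s|$. Hence
$$|s|\le C_0\quad\text{and}\quad1-r(s)\ge c_0|s|^2\qquad\text{on }B,\tag{13}$$
where we may take $c_0\le1/4$. Put $\|f\|_*=\sup_{0<|s|\le C_0}|f(s)|/|s|^2$. We claim that
$$\mathbf E\|\Upsilon\|_*\ll\sqrt\tau.\tag{14}$$
By Jensen's inequality it suffices to prove this for $Z_2(s)=Z(s)-Z(0)-\langle s,\nabla Z(0)\rangle$.

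Independence and $\mathbf E_\nu\xi_j^4=9+1/w_j$ give
$$\mathbf E_\nu\langle\xi,s\rangle^2\langle\xi,s'\rangle^2\ll|s|^2|s'|^2+\sum_{j\ge1}\frac{s_j^2s_j'^2}{w_j},\qquad\mathbf E_\nu|\xi|^2\langle\xi,s\rangle^2\ll\tau|s|^2.\tag{15}$$
So for $|s|,|s'|\le\rho$,
$$\|Z_2(s)-Z_2(s')\|_2^2\ll\rho^2|s-s'|^2+\sum_{j\ge1}\frac{(s_j|s_j|-s_j'|s_j'|)^2}{w_j}.$$
Comparison with the process $\rho\sum g_js_j+\sum g_j's_j|s_j|/\sqrt{w_j}$ yields $\mathbf E\sup_{|s|\le\rho}|Z_2(s)|\ll\rho^2\sqrt\tau$. The standard deviations on this ball are $O(\rho^2\sqrt\tau/\log\tau)$. By concentration, we may take the maximum over the $O(\log\tau)$ dyadic radii $\rho\ge\tau^{-3}$ at no further cost.

For smaller radii, put $Z_3(s)=Z_2(s)-\frac12\nabla^2Z(0)[s,s]$. Since $\mathbf E_\nu|\xi|^6\ll\tau^5$, comparison with a linear process gives $\mathbf E\sup_{|s|\le\rho}|Z_3(s)|\ll\rho^3\tau^3$. Taking $\rho=\tau^{-3}$ shows that $\mathbf E\|\nabla^2Z(0)\|\ll\sqrt\tau$. Summing over dyadic $\rho\le\tau^{-3}$ completes the proof of (14).

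**The determinant.** Fix a smooth concave function $\psi$, equal to $\log(1-z)$ for $z\le1/2$ and affine for $z\ge1$. Then $\psi'$ is bounded, and $\log|1-z|\le\psi(z)+C(z-\frac12)_+^2$. For a symmetric matrix $A$, let $\operatorname{dist}(A)$ be its Hilbert–Schmidt distance to the convex set $\{A\le\frac12\mathrm{Id}\}$. Then
$$|\det(\mathrm{Id}-A)|\le\exp\big(\operatorname{tr}\psi(A)+C\operatorname{dist}(A)^2\big),\tag{16}$$
and $\det(\mathrm{Id}-A)=e^{\operatorname{tr}\psi(A)}$ on that set.

Let $\mathcal Z=\mathbf Ee^{\operatorname{tr}\psi(G/x)}$, and let $\mathbf Q$ have density $e^{\operatorname{tr}\psi(G/x)}/\mathcal Z$. This density is log-concave. Gaussian integration by parts gives, with the bounded matrix $\Gamma=\mathbf E_{\mathbf Q}\psi'(G/x)$,
$$\mathbf E_{\mathbf Q}\Upsilon(s)=x^{-1}\,\mathbf E_\nu\big[(1-\cos\langle\xi,s\rangle)(\xi^{\mathsf T}\Gamma\xi-\operatorname{tr}\Gamma)\big].$$
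By (15), $\|\mathbf E_{\mathbf Q}\Upsilon\|_*\ll\tau/x\ll\sqrt\tau$.

Hargé's inequality [Hg] states the following. If $G$ is a centered Gaussian vector and $\mathbf Q$ has a log-concave density with respect to its law, then $\mathbf E_{\mathbf Q}f(G-\mathbf E_{\mathbf Q}G)\le\mathbf Ef(G)$ for every convex $f$. We apply it conditionally on the part of $\Upsilon$ independent of $G$. With (14), it gives $\mathbf E_{\mathbf Q}\|\Upsilon\|_*\ll\sqrt\tau=o(x)$. So the event $\Omega=\{\|\Upsilon\|_*\le c_0x\}$ has $\mathbf Q(\Omega)\to1$. On $\Omega$, the indicator in (12) equals one by (13), and $\|G\|\le x/2$.

Hargé's inequality also gives
$$\mathbf E_{\mathbf Q}\exp\big(2C\operatorname{dist}(G/x)^2\big)\le\mathbf E\exp\big(2C\operatorname{dist}((G+\mathbf E_{\mathbf Q}G)/x)^2\big)\ll1 .$$
To see the last bound, note that the distance on the right vanishes with probability $1-o(1)$. For symmetric $A$, (15) gives $\operatorname{Var}\operatorname{tr}(AG)\le\mathbf E_\nu|\xi|^2|A\xi|^2\ll\tau\|A\|_{HS}^2$. So this distance is an $O(\sqrt\tau/x)$-Lipschitz function of the $g_v$, and concentration applies.

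By (16) and the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(\mathcal Z)$ to $\mathbf E|\det(\mathrm{Id}-G/x)|$. Hence both $\mathrm{He}_{\tau+1}(x)$ and the expectation in (12) equal $(1+o(1))x^{\tau+1}\mathcal Z$. Integrating, we get
$$\mathcal K(u)\sim(2\pi)^{\tau/2}\prod_j\sqrt{w_j}\ \mathrm{He}_\tau(u)\,e^{-u^2/2}\qquad(u\ge\sqrt H).$$

**Solving for $u_0$.** Write $u=\sqrt{\tau z}+\sqrt{\tau/z}$, with $z\to\infty$. Shifting the Gaussian integral by $i\sqrt{\tau/z}$ gives
$$\mathrm{He}_\tau(u)=(\tau z)^{\tau/2}e^{\tau/(2z)}\,\mathbf E\Big[\Big(1+\frac{ig}{\sqrt{\tau z}}\Big)^\tau e^{-ig\sqrt{\tau/z}}\Big].$$
The integrand tends to one and is bounded by $e^{g^2/(2z)}$. Therefore
$$\mathcal K(u)\sim\exp\Big(\frac\tau2\big(2h+\log2\pi-2+\log z-z\big)\Big).$$
Let $u_1$ correspond to $z=b$. Then $u_1\sim\sqrt{2H}$ and $\mathcal K(u_1\pm\Delta_0)\to1$. By (11), $\Lambda(u_1)\to1/2$. By (9), $u_1^2/2-u_0^2/2\to\log2$. ∎

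**End of the proof.** Take $x_j=p_j^{-2\sigma}$ and $y=p_\tau$. Propositions 4 and 9 give the first two assertions of Theorem 2 for the full series over $P^+(n)\le y$. It remains to truncate. For any $E\subset\mathbf N^\tau$, the contraction principle gives
$$\mathbf E\max_t\Big|\sum_{v\in E}\sqrt{\nu(v)}\,\varepsilon_v\cos[v,t]\Big|\ll\nu(E)^{1/2}+\sum_j\big(\mathbf E_\nu v_j^2\mathbf 1_E\big)^{1/2}\ll\tau\,\nu(E)^{1/4}.\tag{17}$$
For fixed $c>0$, the prime number theorem shows that, uniformly for $|s|\le c/\log y$,
$$e^{-c}-o(1)\le\frac{1-2\sigma}{y^{1-2\sigma}}\cdot\frac{d}{ds}\log\mathbf E_\nu n^s\le e^c+o(1).$$
Take $c$ small in terms of $\eta$, and apply Markov's inequality to $n^{\pm c/\log y}$. Under the first hypothesis of the theorem we get $\nu(n>N)\le\exp(-c'y^{1-2\sigma}/\log y)$. Under the second we get the same bound for $\nu(n\le N)$. In each case (17) is smaller than any power of $1/\tau$, and the theorem follows. ∎

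## 5. Proof of Theorem 3

The example is a sum of two polynomials in disjoint sets of primes. One fixes the size of $S$, and the other fluctuates too much.

Let $y=p_\tau\to\infty$ and $\vartheta=(1-2\eta)/(1+2\eta)$. In this section, define $\alpha$ and $z$ by
$$y^{1-\alpha}=(\log y)^\vartheta,\qquad\log z=(\log y)^{(1-\eta)/(1+2\eta)}.$$
Let $\mathcal U$ be the set of integers whose prime factors all lie in $(z,y/2]$. Give it the law proportional to $m^{-\alpha}$. Then $\log m$ has mean $L=(\log y)^{1+\vartheta+o(1)}$ and variance $O(L\log y)=o(L^2)$. So there is a power of two $x$, with $\log x\asymp L$, such that $(x/2,x]$ has probability $\gg1/L$. Since $z^{1-\alpha}\to1$ and $\vartheta<1$, Mertens' theorem gives
$$\#\big(\mathcal U\cap(x/2,x]\big)\gg\frac{x^\alpha}{L\log z}\prod_{p\le y}(1-p^{-\alpha})^{-1}.$$

Put $N=xy$. Then $\log\tau=(\log N)^{1/2+\eta+o(1)}$ and $\log z=(\log N)^{(1-\eta)/2+o(1)}$. Let $d$ be the indicator of $\mathcal A_1\cup\mathcal A_2$, where
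$$\mathcal A_1=\{pm:\ y/2<p\le y,\ m\in\mathcal U\cap(x/2,x]\},\qquad\mathcal A_2=\{n\le N:P^+(n)\le z\}.$$
Let $S_i,V_i$ be the quantities attached to $\mathcal A_i$. We have $\sum_{\mathcal F}n^{-2\sigma}\le N^{\alpha-2\sigma}\prod_{p\le y}(1-p^{-\alpha})^{-1}$. So $V_1\ge(\log N)^{-3}\sum_{\mathcal F}n^{-2\sigma}$ for large $y$, which gives (2).

The two polynomials involve disjoint sets of primes. The first is homogeneous of degree one in the variables attached to $p\in(y/2,y]$, so its argument can be chosen freely. By Kronecker's theorem, $S=S_1+S_2$, and the two terms are independent.

Choosing signs for the primes in $(y/2,y]$ gives $S_1\ge\sum_p|\sum_m\varepsilon_{pm}(pm)^{-\sigma}|$. By the inequalities of Khintchine and Chebyshev, $S\ge V^{1/2}y^{1/3}$ with probability $1-o(1)$. On this event, a condition $|S^2/V-x'|\le K$ confines $S$ to a deterministic interval of length
$$O\big(V^{1/2}y^{-1/3}\big)=O\big(N^{1/2-\sigma}y^{-1/3}\big).$$

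On the other hand, Theorem 1 applies to $\mathcal A_2$. It shows that $S_2$ has a continuous limit law on the scale $V_2/\mathbf ES_2\gg(V_2/z)^{1/2}$. Put $u=\log N/\log z$. The estimate $\Psi(N,z)=Nu^{-u(1+o(1))}$, valid when $u\to\infty$ and $z\ge(\log N)^2$ [CEP], gives $V_2\ge N^{1-2\sigma}y^{-o(1)}$. So this scale is at least $N^{1/2-\sigma}y^{-o(1)}$. Conditioning on $S_1$, we see that $S$ falls in the above interval with probability $o(1)$, uniformly in $x'$. ∎

## References

[AT] R. Adler, J. Taylor, *Random Fields and Geometry*, Springer, 2007.

[AW] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[C] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.

[CEP] E. R. Canfield, P. Erdős, C. Pomerance, On a problem of Oppenheim concerning "factorisatio numerorum", *J. Number Theory* 17 (1983), 1–28.

[Ha] G. Halász, On a result of Salem and Zygmund concerning random polynomials, *Studia Sci. Math. Hungar.* 8 (1973), 369–377.

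[Hg] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields* 130 (2004), 415–440.

[HT] A. Hildebrand, G. Tenenbaum, On integers free of large prime factors, *Trans. Amer. Math. Soc.* 296 (1986), 265–290.

[KP] J. Kim, D. Pollard, Cube root asymptotics, *Ann. Statist.* 18 (1990), 191–219.

[LW] M. Lifshits, M. Weber, On the supremum of random Dirichlet polynomials, *Studia Math.* 182 (2007), 41–65.

[Pi] V. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Amer. Math. Soc., 1996.

[Pr] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

[Q] H. Queffélec, H. Bohr's vision of ordinary Dirichlet series; old and new results, *J. Analysis* 3 (1995), 43–60.

[SZ] E. Subag, O. Zeitouni, The extremal process of critical points of the pure $p$-spin spherical spin glass model, *Probab. Theory Related Fields* 168 (2017), 773–820.

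[W] M. Weber, Supremum of random Dirichlet polynomials with sub-multiplicative coefficients, arXiv:0904.2316. All references are to the arXiv version.
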